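# ON THE NUMBER OF LINEAR PROGRAMS NEEDED TO SOLVE THE LINEAR COMPLEMENTARITY PROBLEMS WITH A GIVEN P-MATRIX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cottle and Pang studied conditions, due to Mangasarian, under which the linear complementarity problem $(q,M)$ is solved by minimizing a linear objective over its feasible set. These conditions allow the objective to vary with $q$. We ask how many objectives are needed to handle all $q$ when $M$ is a fixed P-matrix of order $n$.

Some objective always works on at least $2n$ of the $2^n$ complementary cones. For a class of nearly skew-symmetric matrices, containing an explicit positive definite integer matrix of each order, none works on more, and the number of objectives needed is of exact order $2^n/n$. For every P-matrix with nonzero almost-principal minors, this number is at most $2^{n+2}/\sqrt n$. Finally, for $n\ge4$ we give a nonsymmetric positive definite matrix for which two objectives suffice, although Mangasarian's conditions require at least $2^{n-3}$ different multiplier pairs. No P-matrix requires more than $2^n$ pairs.

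AMS Subject Classifications: 90C33, 90C05, 05D05

Key Words: Linear complementarity, Linear programming, P-matrices, Complementary cones

## 1. INTRODUCTION

Given an $n$-vector $q$ and an $n\times n$ matrix $M$, the linear complementarity problem $(q,M)$ asks for a vector $x$ with

$$x\ge0,\qquad q+Mx\ge0,\qquad x^T(q+Mx)=0. \tag{1.1}$$

Let us say that a vector $p$ *solves* $(q,M)$ if the linear program

$$\text{minimize } p^Tx\quad\text{subject to } x\ge0,\ q+Mx\ge0 \tag{1.2}$$

has an optimal solution and all its optimal solutions satisfy (1.1). Cottle and Pang [2] gave a least-element theory for the problems satisfying

$$MX=Y+qc^T, \tag{M1}$$

$$r^TX+s^TY\ge0, \tag{M2}$$

$$r^T(X+C)+s^T(Y+C)>0. \tag{M3}$$

Here $X$ and $Y$ are Z-matrices (their off-diagonal entries are non-positive), $r,s,c\ge0$, and $C=\operatorname{diag}(c)$. The pair $(r,s)$ supplies the objective $p=r+M^Ts$.

When $c=0$, the conditions do not involve $q$. They then define the class $\mathcal C$ of hidden Z-matrices [1], [6], for which one objective solves every feasible problem. The term $qc^T$ admits many more matrices, but the objective may now have to change with $q$. Our purpose is to find out how often it must change.

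Throughout, $M$ is a P-matrix, i.e. its principal minors are positive. Then (1.1) has exactly one solution for each $q$, and the $2^n$ complementary cones subdivide $R^n$ (see [3]). We define three numbers.

- $\nu(M)$ is the least size of a list of vectors $p$ such that every problem $(q,M)$ is solved by one of them.
- $\kappa(M)$ is the least size of a list of pairs $(r,s)$ such that every $q$ satisfies (M1)–(M3) with one of them. The remaining data $X,Y,c$ may depend on $q$ in any way.
- $\mu(M)$ is the largest number of complementary cones throughout which a single vector $p$ solves $(q,M)$.

We recall the closest earlier results.

**Theorem 1.1** (Mangasarian [7]). *If $(q,M)$ is feasible and (M1)–(M3) hold, then $r+M^Ts$ solves $(q,M)$.*

Mangasarian [7], [8] also proved converses, in which the multipliers are built from a known solution. The bounds $\nu(M)\le\kappa(M)\le2^n$ are implicit in that work (see Corollary 2.17).

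**Theorem 1.2** (Pang and Chandrasekaran [11]; Morris and Lawrence [9]). *A P-matrix $M$ belongs to $\mathcal C$ if and only if there is a $p>0$ such that $(M_{\alpha\alpha}^T)^{-1}p_\alpha>0$ for every nonempty index set $\alpha$.*

Together with Lemma 2.1 below, these theorems show that $\nu(M)=1$, $\kappa(M)=1$ and $M\in\mathcal C$ are equivalent. We know of no earlier study of how large these numbers can be outside $\mathcal C$. We prove the following.

1. The minimum of $\mu(M)$ over the P-matrices of order $n$ is exactly $2n$ (Theorems 2.4 and 2.14).
2. If $M$ is nearly skew-symmetric in the sense of Definition 2.10, then $\nu(M)\ge2^{n-1}/n$ and $\nu(M)=O(2^n/n)$ (Theorems 2.14 and 2.15). An example is the matrix with $1$ on the diagonal, $4n^2$ above it and $-4n^2$ below it.
3. If no almost-principal minor of $M$ vanishes, then $\nu(M)\le2^{n+2}/\sqrt n$ (Theorem 2.9).
4. For $n\ge4$ there is a positive definite $M$ with $\nu(M)=2$ and $\kappa(M)\ge2^{n-3}$ (Theorem 2.18).

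Thus the largest value of $\kappa$ is determined up to a factor of 8. Moreover, the agreement between $\nu$ and $\kappa$ for one linear program fails exponentially for two.

Two gaps remain. The largest value of $\nu$ among the matrices in item 3 is determined only up to a factor $O(\sqrt n)$, and we do not know whether the hypothesis there can be dropped. Our lower bounds concern the programs (1.2) and are not statements about computational hardness.

The following notation is used. Positive definite matrices need not be symmetric. Norms are Euclidean, $e_i$ is a unit vector, $e$ is the vector of ones, and $\log$ has base 2. A subset $\alpha$ of $\{1,\dots,n\}$ is called a *basis*, and is even or odd according to its cardinality. Its complement is $\bar\alpha$, and $\triangle$ denotes symmetric difference. The complementary cone of $\alpha$ is

$$\Gamma(\alpha)=\{w-Mx:\ x,w\ge0,\ x_{\bar\alpha}=0,\ w_\alpha=0\}.$$

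Its interior is obtained by requiring $x_\alpha>0$ and $w_{\bar\alpha}>0$.

## 2. CONNECTION WITH COMPLEMENTARY BASES

**2.1. General discussion.** Let $G(\alpha)$ be the matrix whose $i$-th column is $M^Te_i$ for $i\in\alpha$ and $e_i$ otherwise. Its determinant is $\det M_{\alpha\alpha}>0$. Put

$$y(\alpha,p)=G(\alpha)^{-1}p,\qquad \mathcal A(p)=\{\alpha:\ y(\alpha,p)>0\}.$$

Thus $p=r^\alpha+M^Ts^\alpha$, where $s^\alpha$ agrees with $y(\alpha,p)$ on $\alpha$, $r^\alpha$ agrees with it on $\bar\alpha$, and both vanish elsewhere.

Call $p$ *regular* if no $y(\alpha,p)$ has a zero component. A small perturbation makes any $p$ regular without removing a member of $\mathcal A(p)$.

**Lemma 2.1.** *If $\alpha\in\mathcal A(p)$, then $p$ solves $(q,M)$ for every $q\in\Gamma(\alpha)$. Conversely, if $p$ solves $(q,M)$ for one interior point $q$ of $\Gamma(\alpha)$, then $\alpha\in\mathcal A(p)$.*

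*Proof:* Let $\xi_i=(q+Mx)_i$ for $i\in\alpha$, and $\xi_i=x_i$ otherwise. The map $x\mapsto\xi$ is an affine bijection, feasible points have $\xi\ge0$, and
$$p^Tx=y(\alpha,p)^T\xi-q^Ts^\alpha .$$
For $q\in\Gamma(\alpha)$, the solution of (1.1) is the point $\xi=0$. It is the unique minimizer if $y(\alpha,p)>0$. If $q$ is interior, the points $\xi=te_i$ are feasible for small $t>0$, so this condition is also necessary. □

Consequently, $\mu(M)=\max_p|\mathcal A(p)|$, and $\nu(M)$ is the least number of families $\mathcal A(p)$ that cover all the bases.

Given $p,\alpha,\beta$, let $u=s^\alpha-s^\beta$. Then $M^Tu=r^\beta-r^\alpha$, and therefore

$$u_i(M^Tu)_i=\begin{cases}y_i(\alpha,p)\,y_i(\beta,p)&\text{if } i\in\alpha\triangle\beta,\\ 0&\text{otherwise.}\end{cases} \tag{2.1}$$

The next lemma is a form of the unique-sink property of Stickney and Watson [12]; see also [13].

**Lemma 2.2.** *If $\alpha\ne\beta$, then $y_i(\alpha,p)\,y_i(\beta,p)<0$ cannot hold for all $i\in\alpha\triangle\beta$.*

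*Proof:* Otherwise (2.1) gives a $u\neq0$ with $u_i(M^Tu)_i\le0$ for all $i$. No such vector exists for the P-matrix $M^T$ [4]. □

We regard the bases as the vertices of a cube. A *face* is a set
$$F=[\alpha;B]=\{\gamma:\ \gamma\triangle\alpha\subseteq B\}.$$
It has *free indices* $B$ and dimension $|B|$. The columns of $G(\gamma)$ with indices outside $B$ are the same for all $\gamma\in F$; we call them the *fixed columns* of $F$. Define
$$\mathcal A_F(p)=\{\gamma\in F:\ y_i(\gamma,p)>0\text{ for all } i\in B\}.$$
Adding a combination of the fixed columns to $p$ adds its coefficients to the corresponding components of $y(\gamma,p)$, for each $\gamma\in F$, and changes no other component. Taking large positive coefficients, we see that

$$\mathcal A_F(p)=\mathcal A(p')\cap F\quad\text{for some } p'. \tag{2.2}$$

The following lemma belongs to the classical parity and degree theory of the problem ([10], [3, Chapter 6]). We include a short proof.

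**Lemma 2.3.** *If $p$ is regular and $F$ has positive dimension, then $\mathcal A_F(p)$ has equally many even and odd members.*

*Proof:* Let $\sigma_i(\gamma)$ be the sign of $y_i(\gamma,p)$. Let $\chi_i(\gamma)$ be $-1$ for $i\in\gamma$ and $1$ otherwise. For $D\subseteq B$, map $\gamma\in F$ to the vector with components $\chi_i\sigma_i$ on $D$ and $\chi_i$ on $B\setminus D$. By Lemma 2.2 this map is injective, hence onto $\{\pm1\}^B$. So the product of its components sums to zero over $F$. Adding these identities over all $D$ gives
$$\sum_{\gamma\in F}(-1)^{|\gamma\cap B|}\prod_{i\in B}(1+\sigma_i(\gamma))=0,$$
which is the assertion. □

**Theorem 2.4.** *Every P-matrix of order $n$ has $\mu(M)\ge2n$.*

*Proof:* For $n=1$, take $p=1$. For $n>1$, induction gives a vector $p'$ whose family $\mathcal A'$, formed with the leading principal submatrix of order $n-1$, has at least $2n-2$ members.

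Let $p=(p',t)$. For $\alpha\in\mathcal A'$, the first $n-1$ components of $y(\alpha,p)$ are positive and independent of $t$, and the last has the form $t-t_\alpha$. Choose $\beta\in\mathcal A'$ with $t_\beta$ largest.

At $t=t_\beta$, the vector $p$ is a combination of the first $n-1$ columns of $G(\beta)$, so $y(\beta\cup\{n\},p)=y(\beta,p)$. For slightly larger $t$, the first $n-1$ components of $y(\beta\cup\{n\},p)$ remain positive. By Cramer's rule, the last is a positive multiple of $t-t_\beta$. Hence $\mathcal A(p)$ contains $\mathcal A'$ and $\beta\cup\{n\}$, so it has at least $2n-1$ members. Perturb $p$ to be regular and apply Lemma 2.3 to the whole cube. □

**2.2. The case where $M$ is generic.** Theorem 2.4 does not by itself give a small covering, since the large families might all lie in one part of the cube. We need families that contain many members of a prescribed set of bases.

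**Definition 2.5.** The P-matrix $M$ is *generic* if its almost-principal minors are nonzero. These are the minors $\det M_{\beta\cup\{i\},\,\beta\cup\{j\}}$ with $i\ne j$ and $i,j\notin\beta$.

By Cramer's rule, $M$ is generic if and only if $y(\alpha,M^Te_j)$ has no zero component whenever $j\notin\alpha$. The $j$-th component is always positive, being a quotient of principal minors. We assume in this subsection that $M$ is generic.

Let $F$ be a face of dimension $m\ge1$ with free indices $B$, and fix $j\in B$. Let $F^0$ and $F^1$ consist of the members of $F$ that omit and contain $j$, respectively. For $\alpha\in F^0$, put $h=y(\alpha,M^Te_j)$ and

$$B_0(\alpha)=\{i\in B\setminus\{j\}:h_i<0\},\qquad B_1(\alpha)=\{i\in B\setminus\{j\}:h_i>0\},$$

$$F_0(\alpha)=[\alpha;B_0(\alpha)]\subseteq F^0,\qquad F_1(\alpha)=[\alpha\cup\{j\};B_1(\alpha)]\subseteq F^1 .$$

The dimensions $m_0,m_1$ of these two faces add up to $m-1$. We show that objectives for them can be chosen independently.

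**Lemma 2.6.** *For any $\alpha\in F^0$ and any $p^0,p^1$, there is a $p$ such that $\mathcal A(p)$ contains both $\mathcal A(p^0)\cap F_0(\alpha)$ and $\mathcal A(p^1)\cap F_1(\alpha)$.*

*Proof:* Let $g_i$ be the columns of $G(\alpha)$, and take $\theta>\max_i|h_i|$. Since $M^Te_j=h_je_j+\sum_{i\ne j}h_ig_i$, we may define

$$d=h_je_j+\sum_{i\in B_1}h_ig_i+\sum_{i\notin B}(\theta+h_i)g_i
=M^Te_j+\sum_{i\in B_0}(-h_i)g_i+\sum_{i\notin B}\theta g_i .$$

The first expression is a strictly positive combination of all the fixed columns of $F_0(\alpha)$. The second is such a combination for $F_1(\alpha)$.

Let $V_0$ and $V_1$ be the spans of these two sets of columns. Their sum contains every $g_i$, so it is $R^n$. Hence there is a vector $p'\in(p^0+V_0)\cap(p^1+V_1)$.

For $\gamma\in F_t(\alpha)$, $t=0,1$, the components of $y(\gamma,p'+\lambda d)$ in $B_t$ equal those of $y(\gamma,p^t)$. All other components tend to $+\infty$ with $\lambda$. Take $p=p'+\lambda d$ with $\lambda$ large. □

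**Lemma 2.7.** *The sets $F_0(\alpha)\times F_1(\alpha)$, $\alpha\in F^0$, partition $F^0\times F^1$.*

*Proof:* There are $2^{m-1}$ of them, each with $2^{m-1}$ elements, so it suffices to prove disjointness. Suppose $(\gamma^0,\gamma^1)$ lies in the set of $\alpha$. Then $\alpha$ agrees with $\gamma^0$ on $B_1(\alpha)$ and with $\gamma^1$ on $B_0(\alpha)$. If the pair also lies in the set of $\beta\neq\alpha$, it follows that $y_i(\alpha,M^Te_j)$ and $y_i(\beta,M^Te_j)$ have opposite signs for every $i\in\alpha\triangle\beta$. This contradicts Lemma 2.2. □

Now let $U$ be any set of bases, and define
$$\delta(F)=\frac{|U\cap F|}{|F|},\qquad f(F)=\max_p|\mathcal A(p)\cap U\cap F| .$$
Since $\alpha\in\mathcal A(G(\alpha)e)$, we have $f(F)\ge1$ whenever $\delta(F)>0$. Lemma 2.6 gives

$$f(F)\ge f(F_0(\alpha))+f(F_1(\alpha))\qquad\text{for all }\alpha\in F^0. \tag{2.3}$$

Write $\delta^t=\delta(F^t)$ and $\delta_t=\delta(F_t(\alpha))$, and let $E$ denote the average over $\alpha\in F^0$. Count the sets $(U\cap F^0)\times(U\cap F^1)$, $(U\cap F^0)\times F^1$ and $F^0\times(U\cap F^1)$ by means of Lemma 2.7. This gives

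$$E(\delta_0\delta_1)=\delta^0\delta^1,\qquad E\,\delta_0=\delta^0,\qquad E\,\delta_1=\delta^1. \tag{2.4}$$

If $U\cap F\ne\emptyset$, let $\pi_j$ be the fraction of its members that contain $j$. Then $\delta^1=2\pi_j\delta(F)$ and $\delta^0=2(1-\pi_j)\delta(F)$. With $H$ denoting the binary entropy function, subadditivity of entropy gives

$$m+\log\delta(F)\le\sum_{j\in B}H(\pi_j). \tag{2.5}$$

**Proposition 2.8.** *Let $k$ be a positive integer and $F$ a face of dimension $m$. If $f(F)\le k$, then $\delta(F)\le8^{k-1}2^{-m/k}$.*

*Proof:* We use induction on $k$. If $U\cap F$ has two members, choose an index $j$ at which they differ. Lemma 2.7 and (2.3) then give $f(F)\ge2$. This settles $k=1$.

Let $k\ge2$. We may assume $m\geq1$. Put $b=8^{k-2}2^{-(m-1)/k}$, and fix $j\in B$.

We claim that $\min(\delta_0,\delta_1)\le b$ for every $\alpha\in F^0$. This is clear if either density is zero. Otherwise the integers $k_t=f(F_t(\alpha))$ are positive and $k_0+k_1\le k$. Hence both are less than $k$, and $m_t/k_t\ge(m-1)/k$ for some $t$. The induction hypothesis gives $\delta_t\le b$.

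It follows that $\delta_0\delta_1\le b(\delta_0+\delta_1)$. Averaging by (2.4), we obtain
$$2\pi_j(1-\pi_j)\,\delta(F)\le b .$$
Suppose the proposition fails for $F$. Then $\delta(F)>8\cdot2^{-1/k}b\ge4\sqrt2\,b$, so $\pi_j(1-\pi_j)<0.09$. Therefore $H(\pi_j)<H(0.1)<1/2$. As $j\in B$ was arbitrary, (2.5) yields $\delta(F)\le2^{-m/2}\le 2^{-m/k}$, a contradiction. □

We use the familiar estimate for greedy coverings (compare [5]). Suppose that, for each $t\ge1$, every set of $t$ bases has at least $g(t)$ members in some family $\mathcal A(p)$, where $g$ is positive and nondecreasing. Then

$$\nu(M)\le\sum_{t=1}^{2^n}\frac1{g(t)}. \tag{2.6}$$

Indeed, a greedy step reduces the number of uncovered bases from $t$ to $t-k$ with $k\ge g(t)$. The terms numbered $t-k+1,\dots,t$ then add up to at least one.

**Theorem 2.9.** *If $M$ is a generic P-matrix, then*
$$\nu(M)\le\frac{\sqrt{3n}+2}{n}\,2^n\le\frac{2^{n+2}}{\sqrt n}.$$

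*Proof:* Let $|U|=t=2^{n-\ell}$, and let $k$ be the value of $f$ on the whole cube. Proposition 2.8 gives $n\le k(\ell+3k)$. If $k\le\sqrt{n/3}$, this implies $n\le k(\ell+\sqrt{3n})$. For larger $k$ the latter inequality is trivial. Thus (2.6) applies with
$$g(t)=\frac{n}{\log(2^n/t)+\sqrt{3n}} .$$
Finally, $\sum_{t=1}^{2^n}\log(2^n/t)\le2^n\int_0^1\log(1/z)\,dz<2\cdot2^n$. □

**2.3. The case where $M$ is nearly skew-symmetric.** We turn to the matrices that attain the bound of Theorem 2.4.

**Definition 2.10.** The P-matrix $M$ is *nearly skew-symmetric* if there are $\varepsilon,L>0$ with $\varepsilon L^2\le1/2$ such that, for every $u$ and every even basis $\alpha$,

$$|u^TMu|\le\varepsilon\|u\|^2, \tag{2.7a}$$

$$\|u\|^2\le L^2\Big(\sum_{i\notin\alpha}u_i^2+\sum_{i\in\alpha}(M^Tu)_i^2\Big). \tag{2.7b}$$

**Proposition 2.11.** *Let $S$ be skew-symmetric, with all principal submatrices of even order nonsingular. Let $L_0$ bound the norms of the inverses of the maps $u\mapsto(u_{\bar\alpha},(Su)_\alpha)$, $\alpha$ even. Then $M=S+\varepsilon I$ is positive definite and nearly skew-symmetric for $0<\varepsilon\le1/(4L_0^2)$.*

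*Proof:* We have $u^TMu=\varepsilon\|u\|^2$. Taking $\alpha=\emptyset$ shows that $L_0\ge1$, so $\varepsilon L_0\le1/4$. Since $Su=\varepsilon u-M^Tu$,
$$\|u\|\le L_0\|(u_{\bar\alpha},(M^Tu)_\alpha)\|+\tfrac14\|u\| .$$
Thus (2.7b) holds with $L=4L_0/3$, and $\varepsilon L^2\le4/9$. □

**Example 2.12.** Let $S$ be skew-symmetric with $S_{ij}=1$ for $i<j$. We show that one may take $L_0=n$.

Suppose $S_{\alpha\alpha}z=b$, where $\alpha$ has even size $m\ge2$ and is renumbered $1,\dots,m$. Then
$$z_i+z_{i+1}=b_i-b_{i+1},\qquad z_m-z_1=b_1+b_m .$$
Put $\eta_i=(-1)^iz_i$. The identity $2\eta_k=(\eta_k-\eta_1)+(\eta_1+\eta_m)-(\eta_m-\eta_k)$ gives
$$2|z_k|\le|b_1+b_m|+\sum_{i<m}|b_i-b_{i+1}| .$$
In particular, $S_{\alpha\alpha}$ is nonsingular. The right side equals 2 when $b$ is a unit vector or a column of $S_{\alpha\bar\alpha}$. So the inverse maps in Proposition 2.11 have entries of modulus at most 1, and hence norm at most $n$.

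Definition 2.10 is unaffected by positive scaling of $M$. Therefore the integer matrix $I+4n^2S$ is nearly skew-symmetric. □

**Lemma 2.13.** *Let $M$ be nearly skew-symmetric. If $u\ne0$ and $v=M^Tu$ satisfy $u_iv_i\ge0$ for all $i$, then*
$$\max(|u_l|,|v_l|)>\varepsilon L\|u\|\qquad\text{for every } l.$$
*Moreover, $M$ is generic.*

*Proof:* Suppose the inequality fails at $l$. Put $i\ne l$ in $\gamma$ exactly when $|v_i|<|u_i|$, and include or omit $l$ so that $\gamma$ is even. As $\min(u_i^2,v_i^2)\le u_iv_i$, conditions (2.7) give
$$\|u\|^2\le L^2\big(u^Tv+\varepsilon^2L^2\|u\|^2\big)\le(\varepsilon L^2+\varepsilon^2L^4)\|u\|^2\le\tfrac34\|u\|^2,$$
which is impossible.

Next let $j\notin\alpha$, and write $M^Te_j=r^\alpha+M^Ts^\alpha$. The first part applies to $u=e_j-s^\alpha$ and $v=r^\alpha$, because $u_jv_j>0$ and the other products vanish. For $l\neq j$, it shows that $y_l(\alpha,M^Te_j)\ne0$. □

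**Theorem 2.14.** *Let $M$ be nearly skew-symmetric. For every $p$ and every face $F$ of dimension $m\ge1$, the family $\mathcal A_F(p)$ has at most $m$ even members and at most $2m$ members in all. Consequently,*
$$\mu(M)=2n\qquad\text{and}\qquad\nu(M)\ge2^{n-1}/n .$$

*Proof:* By (2.2), we may assume that $\mathcal A_F(p)=\mathcal A(p)\cap F$. Write $y^\alpha=y(\alpha,p)$. For each even member $\alpha$, choose a free index $l(\alpha)$ that minimizes $y^\alpha_l$ among the free indices. We show that the indices chosen are distinct.

Let $\alpha\ne\beta$ be even members, and put $u=s^\alpha-s^\beta\ne0$ and $v=M^Tu=r^\beta-r^\alpha$. By (2.1) and (2.7a),
$$\sum_{i\in\alpha\triangle\beta}y_i^\alpha y_i^\beta\le\varepsilon\|u\|^2 .$$
The nonzero terms in the sums of (2.7b), written for $\alpha$, are the $(y_i^\beta)^2$ with $i\in\alpha\triangle\beta$. Hence
$$\|u\|\le L\sum_{i\in\alpha\triangle\beta}y_i^\beta .$$
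All indices in $\alpha\triangle\beta$ are free, so these two inequalities give $y^\alpha_{l(\alpha)}\le\varepsilon L\|u\|$. By symmetry, $y^\beta_{l(\beta)}\le\varepsilon L\|u\|$.

If $l(\alpha)=l(\beta)=l$, then $r_l^\alpha,s_l^\alpha,r_l^\beta,s_l^\beta$ all lie in $[0,\varepsilon L\|u\|]$. Thus $|u_l|,|v_l|\le\varepsilon L\|u\|$. Since all $u_iv_i\ge0$ by (2.1), this contradicts Lemma 2.13. So there are at most $m$ even members.

The bound $2m$ follows by perturbing $p$ to be regular and applying Lemma 2.3. For the last assertions, take $F$ to be the whole cube and use Theorem 2.4. □

The lower bound on $\nu$ has the correct order. The reason is that Theorem 2.14 forces most of the pairs $F_0(\alpha),F_1(\alpha)$ to have nearly equal dimensions.

**Theorem 2.15.** *If $M$ is nearly skew-symmetric, then $\nu(M)=O(2^n/n)$, with an absolute implied constant.*

*Proof:* By Lemma 2.13, the results of Section 2.2 apply. Put $\psi(m)=m+m^{3/4}$. We prove by induction on $m=\dim F$ that, for every $U$,

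$$f(F)\ge a\,\psi(m)\sqrt{\delta(F)}. \tag{2.8}$$

Here $a=1/(2m^*)$, and $m^*$ is a sufficiently large absolute constant. The implied constants below do not depend on $m^*$. Since $f(F)\ge1$ whenever $\delta(F)>0$, we may assume that $m>m^*$ and $\delta(F)\ge m^{-2}$.

By (2.5) and the inequality $H(\pi)\le1-2(\pi-\frac12)^2$, some free index $j$ has $(\pi_j-\frac12)^2\le(\log m)/m$. Fix this $j$. Then

$$\delta^0,\ \delta^1\ge\big(1-O(m^{-1/3})\big)\,\delta(F). \tag{2.9}$$

For $D\subseteq B\setminus\{j\}$, divide $F^0$ into faces with free indices $D$, and apply Theorem 2.14 to each with $p=M^Te_j$. The fraction of $\alpha\in F^0$ with $D\subseteq B_1(\alpha)$ is then at most $2m\,2^{-|D|}$. This bound also holds for $D=\emptyset$. Hence, for $\rho=m^{-1/3}\le1/2$,

$$E\big[(1+\rho)^{m_1}(1-\rho)^{m_0}\big]
=E\sum_{D\subseteq B_1(\alpha)}(2\rho)^{|D|}(1-\rho)^{m-1-|D|}\le2m .$$

If $m_1-m_0\ge2m^{2/3}$, the quantity in brackets is
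$$(1-\rho^2)^{m_0}(1+\rho)^{m_1-m_0}\ge\exp\big(-m^{1/3}+\tfrac32m^{1/3}\big).$$
The same argument with $p=-M^Te_j$ interchanges $m_0$ and $m_1$. So the fraction of $\alpha$ with $|m_1-m_0|\ge2m^{2/3}$ is at most $4m\exp(-m^{1/3}/2)$.

Give $\alpha$ the weight
$$\omega(\alpha)=2^{1-m}\,\frac{\delta_0\delta_1}{\delta^0\delta^1}.$$
By (2.4) the weights add up to 1, and by (2.9) each is $O(m^42^{-m})$. Let $\sum'$ extend over the $\alpha$ with $\omega(\alpha)>0$ and $|m_1-m_0|<2m^{2/3}$. The preceding estimate shows that $W=\sum'\omega\geq1-O(m^{-1/3})$.

By (2.4), $\sum'\omega/\delta_t\le1/\delta^t$ for $t=0,1$. Hölder's inequality, applied to $\omega=(\omega\sqrt{\delta_t})^{2/3}(\omega/\delta_t)^{1/3}$, therefore gives
$$\sum{}'\,\omega\sqrt{\delta_t}\ge W^{3/2}\sqrt{\delta^t}.$$
Now average (2.3) with the weights $\omega$, and use the induction hypothesis and (2.9):

$$\begin{aligned}f(F)&\ge a\,\psi\Big(\frac{m-1}2-m^{2/3}\Big)W^{3/2}\big(\sqrt{\delta^0}+\sqrt{\delta^1}\big)\\
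&\ge a\big(m+2^{1/4}m^{3/4}-O(m^{2/3})\big)\sqrt{\delta(F)} .\end{aligned}$$

This proves (2.8) if $m^*$ is large enough. Finally, (2.6) with $g(t)=an\sqrt{t/2^n}$ gives $\nu(M)\le2^{n+1}/(an)$. □

**2.4. The set $Q(r,s)$.** We return to conditions (M1)–(M3), with $M$ an arbitrary P-matrix. For $r,s\ge0$, let $Q(r,s)$ be the set of those $q$ for which the conditions hold with some $X$, $Y$ and $c$.

**Proposition 2.16.** *A vector $q$ belongs to $Q(r,s)$ if and only if $r+s>0$ and, for every $j$, there is a vector $z$ with*

$$z_i\ge0\ \text{ and }\ (q+Mz)_i\ge0\quad(i\ne j),\qquad r^Tz+s^T(q+Mz)\le0. \tag{2.10}$$

*In particular, $Q(r,s)$ is convex.*

*Proof:* Suppose (M1)–(M3) hold. Then $r+s>0$ by Lemma 2.1 of [2]. If $c_j>0$, take $z=-Xe_j/c_j$. Then $q+Mz=-Ye_j/c_j$, and (2.10) follows from (M2) and the signs of the off-diagonal entries.

If $c_j=0$, put $d=-Xe_j$. Both $d$ and $Md=-Ye_j$ are non-negative outside position $j$, and $r^Td+s^TMd<0$ by (M3). Take $z=x+\lambda d$, with $x$ feasible and $\lambda$ large.

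Conversely, given solutions $z^j$ of (2.10), let $c=e$, $Xe_j=-z^j$ and $Ye_j=-(q+Mz^j)$. These satisfy (M1)–(M3). Convexity follows because (2.10) is jointly linear in $q$ and $z$. □

**Corollary 2.17.** $\nu(M)\le\kappa(M)\le2^n$.

*Proof:* The first inequality is Theorem 1.1. For the second, let $r$ and $s$ be the indicator vectors of $\bar\alpha$ and $\alpha$. For $q\in\Gamma(\alpha)$, the solution of (1.1) satisfies (2.10). Hence $\Gamma(\alpha)\subseteq Q(r,s)$. □

The set of $q$ for which a given objective works need not be convex. Our last result rests on this difference. Let

$$N=\begin{pmatrix}2&3&0\\0&2&3\\3&0&2\end{pmatrix},\qquad
v=\begin{pmatrix}1\\0\\-1\end{pmatrix},\qquad
M=\begin{pmatrix}N&-ve^T\\0&nI\end{pmatrix}, \tag{2.11}$$

where $I$ has order $n-3\ge1$.

**Theorem 2.18.** *The matrix (2.11) is positive definite, $\nu(M)=2$, and $\kappa(M)\ge2^{n-3}$.*

*Proof:* For $u\in R^3$ we have $u^TNu=\frac12\|u\|^2+\frac32(e^Tu)^2$. So the quadratic form of $M$ at $(u,z)$ is at least
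$$\tfrac12\|u\|^2-\sqrt{2(n-3)}\,\|u\|\|z\|+n\|z\|^2,$$
which is positive unless $(u,z)=0$.

We next show that two objectives suffice. For the matrix $N$ and the vector $(3,5,8)$, the vectors $y$ of six bases are as follows.

| Basis | $y$ | Basis | $y$ |
|---|---|---|---|
| $\emptyset$ | $(3,5,8)$ | $\{1,2\}$ | $(6,1,29)/4$ |
| $\{1\}$ | $(3,1,16)/2$ | $\{2,3\}$ | $(9,10,1)/4$ |
| $\{2\}$ | $(6,5,1)/2$ | $\{1,2,3\}$ | $(9,74,29)/35$ |

By cyclic symmetry, $(8,3,5)$ covers the remaining bases $\{3\}$ and $\{1,3\}$. In all eight cases the components of $s^\alpha$ lie in $[0,5/2]$.

For $M$, the first three equations of $p=r^\alpha+M^Ts^\alpha$ are those for $N$. The others read
$$r_i^\alpha+ns_i^\alpha=p_i+s_1^\alpha-s_3^\alpha\qquad(i\ge4).$$
The right side is positive when $p_i=3$. Hence $(3,5,8,3,\dots,3)$ and $(8,3,5,3,\dots,3)$ cover all bases, and $\nu(M)\le2$.

For the lower bounds, let $\gamma\subseteq\{4,\dots,n\}$. No family $\mathcal A(p)$ contains all three bases

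$$\gamma\cup\{1,2\},\qquad\gamma\cup\{2\},\qquad\gamma\cup\{3\}. \tag{2.12}$$

Indeed, the first requires $2p_2>3p_1$, the second requires $2p_3>3p_2>0$, and the third requires $2p_1>3p_3$. These inequalities are inconsistent. In particular, $\nu(M)=2$.

Let $\phi(t)=(t,-2,-t)^T$. The solutions of $(\phi(t),N)$ for three values of $t$ are as follows.

| $t$ | $x$ | $\phi(t)+Nx$ |
|---|---|---|
| $-5$ | $(1,1,0)$ | $(0,0,8)$ |
| $-1$ | $(0,1,0)$ | $(2,0,1)$ |
| $2$ | $(0,0,1)$ | $(2,1,0)$ |

Consider $q=(\phi(\tau),nb)$, where $b=(b_4,\dots,b_n)$ is negative on $\gamma$ and positive elsewhere. The solution of $(q,M)$ has $x_i=\max(-b_i,0)$ for $i\ge4$. Its first three components solve $(\phi(t),N)$ with
$$t=\tau+\sum_{i\in\gamma}b_i .$$
When $t=-5,-1,2$, the vector $q$ is therefore interior to the cones of the three bases (2.12), respectively.

Define $q^\gamma$ by taking $b_i=-16$ on $\gamma$, $b_i=16$ elsewhere, and $\tau=16|\gamma|-5$. Let $\gamma'\ne\gamma$ and $0\le\theta<1/2$. At the point $(1-\theta)q^\gamma+\theta q^{\gamma'}$, the vector $b$ has the same signs as at $q^\gamma$, and
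$$t=-5+16\,\theta\,|\gamma\triangle\gamma'| .$$
Thus the segment from $q^\gamma$ to $q^{\gamma'}$ meets the interiors of all three cones of (2.12).

If some $Q(r,s)$ contained both endpoints, it would contain the segment, by Proposition 2.16. Theorem 1.1 and Lemma 2.1 would then put all three bases in $\mathcal A(r+M^Ts)$, which is impossible. So the $2^{n-3}$ vectors $q^\gamma$ require distinct pairs $(r,s)$. □

**Remark.** The proof uses only that $Q(r,s)$ is convex and that one objective works throughout it. The bound $2^{n-3}$ therefore applies to any other system of sufficient conditions in which each certificate validates one objective on a convex set of vectors $q$.
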